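\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Error Bounds for Federated Policy Optimization\\ with Environment Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated reinforcement learning seeks one policy that performs well on average over clients with different transition probabilities. For heterogeneity level $\kappa$ and horizon $H=1/(1-\gamma)$, Xie and Song bounded the error of Federated Approximate Policy Iteration (FAPI) by $O(\kappa H^4)$. The best general bound we know of for any other method is $O(\kappa H^2)$. This paper shows that the optimal error is quadratic in the heterogeneity. With a regularized local improvement step, the last iterate has asymptotic error $O(\kappa^2H^3)$, even against history-dependent policies. One client per round suffices, provided the selection is balanced over time. For all rational $\gamma$ and $\kappa\le 1/H$, beating this bound by more than an absolute constant with a stationary policy is NP-hard, already for two clients. We also determine the worst-case error of FAPI itself. It is $\Theta(\kappa H^3)$ with federated policy evaluation and $\Theta(\kappa H^4)$ without it, up to the trivial bound $H$.
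\end{abstract}

\section{Introduction}

In Federated Reinforcement Learning (FRL), several clients train a common policy while keeping their trajectories private. Their environments are rarely identical, and the usual goal is to maximize the average of their returns. This objective is not the value of a Markov Decision Process (MDP) on the original state space, and maximizing it exactly is NP-hard \citep{steimle}. Global guarantees therefore contain an error that does not vanish with training. We ask how small this error can be, in terms of the distance $\kappa$ between the clients' transition probabilities and the horizon $H=1/(1-\gamma)$.

Several methods have been analyzed in this setting. QAvg \citep{jin} converges to the optimal policy of the \emph{imaginary MDP}, whose transition probability is the clients' average, and its analysis gives an error of order $\kappa H^2$. Federated SARSA \citep{zhang,mangold} also has a heterogeneity bias. So does federated softmax policy gradient \citep{labbi}, where the benchmark is the clients' individual optima. Other results guarantee stationarity \citep{wang}, or let only the rewards differ \citep{yang}. The bound for FedRAC \citep{fedrac} has no explicit heterogeneity term, but it assumes bounded concentrability and an accuracy of the critics that becomes more demanding as heterogeneity grows. We know of no earlier general guarantee for the average return that improves on $\kappa H^2$.

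Policy iteration underlies many practical policy optimization methods, and \citet{xie} gave the first error bound for Federated Approximate Policy Iteration (FAPI). They view FAPI as Approximate Policy Iteration (API) in the imaginary MDP and apply the classical bound of \citet{bt}. The result is of order $\kappa H^4$, whether or not the clients share their value functions and whichever clients are selected. They do not give a lower bound.

Their bound also suggests selecting the clients that are closest to the imaginary MDP. It is proved by bounding the deviation of each client separately. These deviations, however, average to zero. An algorithm that preserves this cancellation should ask instead that the \emph{average} of the selected clients, taken over all rounds, be close to the imaginary MDP.

\textbf{Contributions.} We improve the bound of \citet{xie} for FAPI with federated policy evaluation from $\kappa H^4$ to $\kappa H^3$. Without federated policy evaluation, we show that the $H^4$ term comes only from disagreement among the clients of a single round (Theorem~\ref{thm:fapi}). Both orders are attained (Theorem~\ref{thm:tight}), so further progress requires changing the algorithm. Our main result, Theorem~\ref{thm:main}, shows that a regularized local step with balanced client selection has error $O(\kappa^2H^3)$. This improves on $\kappa H^2$ by the factor $\kappa H$, which is below one exactly when $\kappa H^2$ is below the trivial bound $H$. Theorem~\ref{thm:hard} shows that the new order is optimal. Table~\ref{tab} summarizes these results.

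\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Method & Earlier bound & This paper & Tight for\\
\midrule
FAPI without federated evaluation & $\kappa H^4$ & $\kappa H^4$ & $\kappa\le H^{-3}$\\
FAPI with federated evaluation & $\kappa H^4$ & $\kappa H^3$ & $\kappa\le H^{-2}$\\
Best efficient method & $\kappa H^2$ & $\kappa^2H^3$ & $\kappa\le H^{-1}$\\
\bottomrule
\end{tabular}
\caption{Order of the error caused by heterogeneity, for rewards in $[0,1]$ and large $H$. At the upper end of each range the error has the trivial order $H$.}
\label{tab}
\end{table}

\section{Background}

Section~\ref{sec:frl} states the problem, Section~\ref{sec:imag} recalls the imaginary MDP, and Section~\ref{sec:api} reviews FAPI and its known error bound.

\subsection{Federated Reinforcement Learning}\label{sec:frl}

There are $N$ clients, weighted by a probability vector $q$. Client $n$ has a finite MDP $(\cS,\mu,\cA,P_n,\cR,\gamma)$ with $|\cA|\ge2$, initial distribution $\mu$, rewards $\cR(s,a)\in[0,R]$ and discount factor $\gamma\in(0,1)$. Only the transition probability $P_n$ depends on the client. We write $H=1/(1-\gamma)$, and $\norm{\cdot}$ is the sup-norm. The value functions of a policy $\pi$ for client $n$ are $V_n^\pi$ and $Q_n^\pi=\cR+\gamma P_nV_n^\pi$, and both take values in $[0,RH]$. The Bellman operators are
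\[
T_n^\pi V(s)=\sum_a\pi(a|s)(\cR+\gamma P_nV)(s,a),\qquad T_nV(s)=\max_a(\cR+\gamma P_nV)(s,a).
\]
Policies are stationary and possibly stochastic unless stated otherwise. The objective is
\[
\eta(\pi)=\E_{s\sim\mu}\bar V^\pi(s),\qquad \bar V^\pi=\sum_nq_nV_n^\pi,
\]
and $\pi^*$ denotes a maximizer. For upper bounds we use the more demanding error measure
\[
\ell(\pi)=\max_{s}\Big(\sup_{\nu}\bar V^\nu(s)-\bar V^\pi(s)\Big),
\]
where $\nu$ ranges over all history-dependent stochastic policies. Such a policy may depend on the initial state and may try to infer which client is running it. Clearly $\eta(\pi^*)-\eta(\pi)\le\ell(\pi)$.

\subsection{Imaginary MDP}\label{sec:imag}

The imaginary MDP of \citet{jin} has transition probability $P_I=\sum_nq_nP_n$. Its operators and value functions carry the subscript $I$. We denote its optimal value function by $V_I^*$ and an optimal policy by $\pi_I^*$. For $m,n\in\{1,\dots,N,I\}$, let
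\[
\kappa_{m,n}=\max_{s,a}\norm{P_m(\cdot|s,a)-P_n(\cdot|s,a)}_1 .
\]

\begin{definition}[Level of heterogeneity]
For a probability vector $p$ over the clients, define
\begin{gather*}
\kappa_1(p)=\sum_np_n\kappa_{n,I},\qquad \kappa_2(p)=\sum_{m,n}p_mp_n\kappa_{m,n},\qquad \sigma^2(p)=\sum_np_n\kappa_{n,I}^2,\\
b(p)=\max_{s,a}\Big\Vert\sum_np_nP_n(\cdot|s,a)-P_I(\cdot|s,a)\Big\Vert_1,\qquad
\beta(p)=\min\{\kappa_1(p),\ b(p)+\gamma H\sigma^2(p)\}.
\end{gather*}
We omit the argument when $p=q$, and we put $\kappa=\max_n\kappa_{n,I}$.
\end{definition}

Here $\kappa_1$ and $\kappa_2$ are the quantities used by \citet{xie}. Since $b(q)=0$, we have $\beta\le\gamma H\sigma^2\le\gamma H\kappa^2$.

\subsection{Federated Approximate Policy Iteration}\label{sec:api}

In round $t$ of FAPI, the server holds a policy $\pi^t$ and chooses a probability vector $w^t$ supported on the selected clients. Full participation means $w^t=q$. Each selected client obtains a value estimate $U_n^t$ in one of two ways.
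\begin{itemize}
\item \emph{With federated policy evaluation}, all clients use the same estimate, and $\Vert U_n^t-\bar V^{\pi^t}\Vert\le\bar\delta$.
\item \emph{Without federated policy evaluation}, each uses its own, and $\Vert U_n^t-V_n^{\pi^t}\Vert\le\delta_n$.
\end{itemize}
The clients then compute nearly greedy policies, which the server averages:
\[
\norm{T_n^{\pi_n^{t+1}}U_n^t-T_nU_n^t}\le\epsilon_n,\qquad
\max_s\Big\Vert\pi^{t+1}(\cdot|s)-\sum_nw_n^t\pi_n^{t+1}(\cdot|s)\Big\Vert_1\le\varepsilon_\theta .
\]
The two variants are Algorithms 1 and 2 of \citet{xie}. One may take $\varepsilon_\theta$ to be $\sqrt{|\cA|}$ times their $\ell_2$ aggregation error. With $\bar V_s^{\max}=\max\{\bar V^{\pi^*}(s),\bar V^{\pi_I^*}(s)\}$, their main theorem states that
\begin{equation}\label{eq:old}
\limsup_{t\to\infty}\big|\bar V^{\pi^t}(s)-\bar V_s^{\max}\big|\le 2\gamma^2R\kappa_1H^4+2\gamma R\kappa_1H^2+(\tilde\epsilon+2\gamma\bar\delta)H^2 .
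\end{equation}
The term $\tilde\epsilon$ bounds the policy improvement error. Heterogeneity contributes $O(R\kappa H)$ to it in the first variant and $O(R\kappa H^2)$ in the second.

\section{Error Bound of FAPI}

We first show that averaging the clients' value functions cancels the first-order effect of heterogeneity. We then bound the policy improvement error, combine the two, and prove that the result is tight.

\subsection{Federated Policy Evaluation}

Let $f_n^\pi=\gamma(P_n-P_I)V_n^\pi=Q_n^\pi-\cR-\gamma P_IV_n^\pi$. This is the residual of client $n$'s value functions in the Bellman equation of the imaginary MDP.

\begin{lemma}\label{lem:eval}
For every probability vector $p$ and policy $\pi$, the function $U=\sum_np_nV_n^\pi$ satisfies
\[
\norm{U-T_I^\pi U}\le\Big\Vert\sum_np_nf_n^\pi\Big\Vert\le\frac{\gamma RH\beta(p)}{2},
\qquad \norm{U-V_I^\pi}\le\frac{\gamma RH^2\beta(p)}{2}.
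\]
The last inequality also holds for history-dependent policies. Consequently,
\begin{equation}\label{eq:transfer}
\ell(\pi)\le\norm{V_I^*-V_I^\pi}+\gamma RH^2\beta .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:eval}. The vanishing of the first-order term under a mean-zero perturbation is the basis of the second-order approximations of \citet{mannor} and \citet{delage} for MDPs with estimated parameters. Lemma~\ref{lem:eval} is a nonasymptotic form of this cancellation. It is uniform over policies and requires no independence between states.

In particular, $\ell(\pi_I^*)\le\gamma RH^2\beta\le\gamma^2R\sigma^2H^3$, which already improves the guarantee for the limit of QAvg. Note also that $|\bar V^\pi(s)-\bar V_s^{\max}|\le\max\{\ell(\pi),\ell(\pi_I^*)\}$. All our upper bounds are at least $\gamma RH^2\beta$, so they apply to the left-hand side of \eqref{eq:old} as well.

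\subsection{Federated Policy Improvement}

With federated policy evaluation, put $p^t=q$ and $\delta^t=\bar\delta$. Without it, put $p^t=w^t$ and $\delta^t=\sum_nw_n^t\delta_n$. In both cases let
\[
U^t=\sum_np_n^tV_n^{\pi^t},\qquad e_t=\sum_nw_n^t\epsilon_n+2\gamma\delta^t+\frac{RH\varepsilon_\theta}{2}.
\]

\begin{lemma}\label{lem:impr}
With federated policy evaluation,
\[
\norm{T_IU^t-T_I^{\pi^{t+1}}U^t}\le\gamma RH\kappa_1(w^t)+e_t .
\]
Without it, the same inequality holds with $\gamma^2RH^2\kappa_2(w^t)$ added to the right-hand side.
\end{lemma}

The proof is in Appendix~\ref{app:fapi}.

\subsection{Bounding the Error}

\begin{theorem}\label{thm:fapi}
Let the weights $(w^t)$ be arbitrary. FAPI with federated policy evaluation satisfies
\[
\limsup_{t\to\infty}\ell(\pi^t)\le\gamma RH^2\beta+\limsup_{t\to\infty}\Big[\gamma RH^3\big(\kappa_1(w^t)+\gamma\beta\big)+H^2e_t\Big].
\]
FAPI without federated policy evaluation satisfies
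\[
\limsup_{t\to\infty}\ell(\pi^t)\le\gamma RH^2\beta+\limsup_{t\to\infty}\Big[\gamma RH^3\big(\kappa_1(w^t)+\gamma\beta(w^t)\big)+\gamma^2RH^4\kappa_2(w^t)+H^2e_t\Big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:fapi}. It follows \citet{munos} in measuring the evaluation error by a Bellman residual.

\begin{remark}
The term $2\gamma^2R\kappa_1H^4$ of \eqref{eq:old}, which no client selection can reduce, is absent from both bounds. The remaining $H^4$ term measures disagreement within the selected set. It vanishes when one client is selected per round.
\end{remark}

\subsection{Tightness of the Error Bound}

\begin{theorem}\label{thm:tight}
Let $H\ge20$ and $\kappa>0$. In each case below there are two equally weighted clients with $\kappa_{n,I}=\kappa$, three actions, and an initial policy such that FAPI with full participation and no approximation errors satisfies the stated inequality for every $t$.
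\begin{enumerate}
\item[(a)] With federated policy evaluation and $\kappa\le H^{-2}$: $\ \eta(\pi^*)-\eta(\pi^t)\ge R\kappa H^3/6$.
\item[(b)] Without federated policy evaluation and $\kappa\le H^{-3}$: $\ \eta(\pi^*)-\eta(\pi^t)\ge R\kappa H^4/12$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:tight}. It builds on the chain of \citet[Example 6.4]{bt}, in which an adversary chooses new errors in each iteration. In our examples two fixed environments generate the errors, and FAPI oscillates between two poor policies. Part (b) shows that heterogeneity as small as $H^{-3}$ can cost a constant fraction of the largest possible return.

\section{Federated Policy Optimization with Balanced Client Selection}

FAPI loses the cancellation of Lemma~\ref{lem:eval} because each client takes a maximum before the server averages. We now use a local step that is linear in the client's value estimate. Deviations then cancel across clients and across rounds.

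\subsection{Client Selection Criterion}

Let $(\cF_t)$ be a filtration such that everything computed before round $t$ is $\cF_t$-measurable, and let $\bar w^t=\E[w^t\mid\cF_t]$.

\begin{definition}[Balanced selection]
Let $p$ be a probability vector and $D\ge0$. A selection scheme is \emph{$(p,D)$-balanced} if, almost surely, $\Vert\sum_{t=1}^T(\bar w^t-p)\Vert_1\le D$ for all $T$.
\end{definition}

Full participation is $(q,0)$-balanced. So is drawing $K\ge1$ clients from $q$ and giving each draw weight $1/K$. Score-based selection can be made balanced by a quota rule, in the spirit of \citet{tijdeman}.

\begin{proposition}\label{prop:quota}
Let $c_n(j)$ count the occurrences of client $n$ among the first $j$ picks. As the $j$-th pick, take any client with $c_n(j-1)<jq_n$. Use $K$ consecutive picks per round, each with weight $1/K$ and with repetitions allowed, and include the picks of round $t$ in $\cF_t$. This scheme is $(q,2N/K)$-balanced.
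\end{proposition}

The proof is in Appendix~\ref{app:main}. Any score, including that of \citet{xie}, may be used to choose among the eligible clients.

\subsection{Algorithm and Error Bound}

Algorithm~\ref{alg} has the communication pattern of FAPI without federated policy evaluation: clients evaluate locally, and the server averages policy parameters. The greedy step is replaced by a regularized step on the logits of a softmax policy.

\begin{algorithm}[ht]
\caption{Federated regularized policy iteration}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\theta^1=0\in\mathbb{R}^{\cS\times\cA}$ and $\lambda_t=\frac{2}{RH}\sqrt{\log|\cA|/t}$. Write $\pi^t(a|s)\propto\exp\theta^t(s,a)$.
\FOR{$t=1,\dots,T$}
\STATE The server chooses $w^t$ and sends $\theta^t$ to the selected clients.
\FOR{each selected client $n$}
\STATE Compute an estimate $Q_n^t$ of $Q_n^{\pi^t}$ with entries in $[0,RH]$.
\STATE Return $\theta_n^{t+1}=(\lambda_{t+1}/\lambda_t)\theta^t+\lambda_{t+1}Q_n^t$.
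\ENDFOR
\STATE The server sets $\theta^{t+1}=\sum_nw_n^t\theta_n^{t+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The estimates may be noisy. We require only that their bias be bounded for each selected client:
\begin{equation}\label{eq:bias}
\norm{\E[Q_n^t\mid\cF_t,w^t]-Q_n^{\pi^t}}\le\delta .
\end{equation}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with a $(p,D)$-balanced selection scheme and estimates satisfying \eqref{eq:bias}. For every $T\ge1$ and $\xi\in(0,1)$, with probability at least $1-\xi$,
\[
\ell(\pi^{T+1})\le\gamma RH^2\big(\beta(p)+\beta\big)+4H\delta+(5+6D\kappa H)\,RH^2\sqrt{\frac{\log(2|\cS||\cA|/\xi)}{T}} .
\]
In particular, if $p=q$, then almost surely
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\ell(\pi^t)\le\frac{2\gamma^2R}{(1-\gamma)^3}\sum_nq_n\kappa_{n,I}^2+\frac{4\delta}{1-\gamma}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In a single MDP, exponential weights on cumulative action values were used by \citet{evendar} and \citet{politex}. That regularization averages errors over iterations is due to \citet{azar} and \citet{vieillard}, who analyze value iteration schemes. We apply this principle to the residuals $f_n^{\pi^t}$, whose time average is of second order under balanced selection.

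\begin{remark}\label{rem:bias}
For general $p$, the asymptotic error caused by heterogeneity is at most
\[
\gamma RH^2b(p)+\gamma^2RH^3\big(\sigma^2(p)+\sigma^2\big).
\]
The distance of the selected clients from the imaginary MDP thus enters only at second order. The only first-order term is the bias $b(p)$ of their average. An example at the end of Appendix~\ref{app:tight} shows that this term cannot be removed.
\end{remark}

\subsection{Optimality of the Error Bound}

\begin{theorem}\label{thm:hard}
Fix $\gamma\in(0,1)$ and $0<\kappa\le1-\gamma$. Consider instances with two actions and two equally weighted clients with $\kappa_{n,I}=\kappa$.
\begin{enumerate}
\item[(a)] There is an instance in which every stationary policy has $\ell(\pi)\ge\gamma^2R\kappa^2H^3/24$.
\item[(b)] Let $\gamma,\kappa,R$ be rational. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm that is given the entire instance always returns a stationary policy with $\eta(\pi^*)-\eta(\pi)\le\gamma^2R\kappa^2H^3/288$.
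\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Both parts match the first term of \eqref{eq:main} up to an absolute constant. Hardness of exact optimization was shown by \citet{steimle} for the weighted value of many models, and by \citet{li} for the worst case of two. Part (b) identifies the accuracy at which the problem becomes hard. It is a threshold up to constants, because $\pi_I^*$ can be computed by linear programming and has error at most $\gamma^2R\kappa^2H^3$.

\subsection{Limitations}

Theorem~\ref{thm:main} concerns tabular softmax policies and assumes estimates for all state-action pairs. We do not claim that its $T^{-1/2}$ term is optimal. Theorem~\ref{thm:hard} restricts the output to stationary policies, as does the objective in Section~\ref{sec:frl}. All results are worst-case statements, and we report no experiments.

\section{Conclusion}

The optimal error caused by environment heterogeneity is of order $\kappa^2/(1-\gamma)^3$. Regularized policy iteration attains it with local evaluation and any selection scheme that is balanced with respect to the population weights. Averaging greedy policies cannot attain it. The worst-case error of that method is of order $\kappa/(1-\gamma)^3$ with a shared value function and $\kappa/(1-\gamma)^4$ without one.

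\appendix
\section*{Appendices}

We repeatedly use the following fact. If $x,x'$ are probability vectors and $g$ takes values in $[0,RH]$, then subtracting $RH/2$ from $g$ gives
\begin{equation}\label{eq:span}
|\ip{x-x'}{g}|\le\tfrac12RH\norm{x-x'}_1 .
\end{equation}
Also, for any stochastic matrix $P$, the matrix $(\mathrm{Id}-\gamma P)^{-1}$ is nonnegative with row sums $H$. We write $P_n^\pi(s'|s)=\sum_a\pi(a|s)P_n(s'|s,a)$.

\section{Proof of Lemma~\ref{lem:eval}}\label{app:eval}

For $m,n\in\{1,\dots,N,I\}$, subtracting the Bellman equations gives
\[
V_m^\pi-V_n^\pi=\gamma(\mathrm{Id}-\gamma P_m^\pi)^{-1}(P_m^\pi-P_n^\pi)V_n^\pi .
\]
By \eqref{eq:span}, we obtain the usual simulation bound
\begin{equation}\label{eq:sim}
\norm{V_m^\pi-V_n^\pi}\le\tfrac12\gamma RH^2\kappa_{m,n}.
\end{equation}
Inequality \eqref{eq:span} also gives $\norm{f_n^\pi}\le\gamma RH\kappa_{n,I}/2$, so $\Vert\sum_np_nf_n^\pi\Vert\le\gamma RH\kappa_1(p)/2$. On the other hand,
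\[
\sum_np_nf_n^\pi=\gamma\Big(\sum_np_nP_n-P_I\Big)V_I^\pi+\gamma\sum_np_n(P_n-P_I)(V_n^\pi-V_I^\pi).
\]
The first term has norm at most $\gamma RHb(p)/2$ by \eqref{eq:span}. The second has norm at most $\gamma^2RH^2\sigma^2(p)/2$ by \eqref{eq:sim}. Hence $\Vert\sum_np_nf_n^\pi\Vert\le\gamma RH\beta(p)/2$.

Since $T_I^\pi$ is affine,
\[
(U-T_I^\pi U)(s)=\sum_a\pi(a|s)\sum_np_nf_n^\pi(s,a),\qquad U-V_I^\pi=(\mathrm{Id}-\gamma P_I^\pi)^{-1}(U-T_I^\pi U).
\]
This proves the inequalities for stationary policies.

A history-dependent policy is stationary on the countable space of finite histories. On that space, client $n$ moves from a history $\tau$ ending in $s$, under action $a$, to $(\tau,a,s')$ with probability $P_n(s'|s,a)$. This lifting is linear in $P_n$ and preserves $\ell_1$ distances between rows. It therefore preserves the imaginary MDP and $\beta(p)$, and the argument above applies unchanged to bounded functions of histories.

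Finally, $V_I^\nu\le V_I^*$ for every history-dependent $\nu$. Taking $p=q$ gives $\bar V^\nu\le V_I^*+\gamma RH^2\beta/2$ and $\bar V^\pi\ge V_I^\pi-\gamma RH^2\beta/2$, which imply \eqref{eq:transfer}. \qed

\section{Proofs of Lemma~\ref{lem:impr} and Theorem~\ref{thm:fapi}}\label{app:fapi}

\begin{proof}[Proof of Lemma~\ref{lem:impr}]
The function $U^t$ takes values in $[0,RH]$. By \eqref{eq:span}, both $\norm{T_IU^t-T_nU^t}$ and $\norm{T_I^\pi U^t-T_n^\pi U^t}$ are at most $\gamma RH\kappa_{n,I}/2$, for any $\pi$. Since the Bellman operators are $\gamma$-contractions,
\[
\norm{T_IU^t-T_I^{\pi_n^{t+1}}U^t}\le\gamma RH\kappa_{n,I}+\epsilon_n+2\gamma\norm{U^t-U_n^t}.
\]
With federated policy evaluation, $\norm{U^t-U_n^t}\le\bar\delta$. Without it, \eqref{eq:sim} gives
\[
\norm{U^t-U_n^t}\le\delta_n+\tfrac12\gamma RH^2\sum_mw_m^t\kappa_{m,n}.
\]
Now average over $n$ with weights $w_n^t$. The quantity $T_I^\pi U^t(s)$ is linear in $\pi(\cdot|s)$ with coefficients in $[0,RH]$. By \eqref{eq:span}, replacing $\sum_nw_n^t\pi_n^{t+1}$ with $\pi^{t+1}$ therefore costs at most $RH\varepsilon_\theta/2$.
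\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fapi}]
Let $E_t$ be the bound of Lemma~\ref{lem:impr}. Put $\zeta_t=\gamma RH\beta(p^t)/2$, $L_t=\Vert V_I^*-V_I^{\pi^t}\Vert$, $U=U^t$ and $\pi'=\pi^{t+1}$. By Lemmas~\ref{lem:eval} and~\ref{lem:impr}, we have $\norm{V_I^*-U}\le L_t+H\zeta_t$ and
\[
T_I^{\pi'}U\ge T_IU-E_t\ge T_I^{\pi^t}U-E_t\ge U-\zeta_t-E_t .
\]
Hence $U-V_I^{\pi'}=(\mathrm{Id}-\gamma P_I^{\pi'})^{-1}(U-T_I^{\pi'}U)\le H(\zeta_t+E_t)$. It follows that
\begin{align*}
0\le V_I^*-V_I^{\pi'}&=(T_IV_I^*-T_IU)+(T_IU-T_I^{\pi'}U)+\gamma P_I^{\pi'}(U-V_I^{\pi'})\\
&\le\gamma(L_t+H\zeta_t)+E_t+\gamma H(\zeta_t+E_t).
\end{align*}
As $1+\gamma H=H$, this reads $L_{t+1}\le\gamma L_t+H(E_t+2\gamma\zeta_t)$. The sequence $L_t$ is bounded, so $\limsup L_t\le H^2\limsup(E_t+2\gamma\zeta_t)$. Both claims now follow from \eqref{eq:transfer}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

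\paragraph{Common construction.}
Label the clients by $n\in\{-1,1\}$, and put
\[
\alpha=\gamma(1-\kappa),\qquad h=\frac1{1-\alpha},\qquad c=\frac{\gamma\kappa RH}{2}.
\]
Since $H\ge20$ and $\kappa\le H^{-2}$, we have
\begin{equation}\label{eq:const}
19\le H/1.05\le h\le H,\qquad\alpha\ge18/19,\qquad0.475\,\kappa RH\le c\le0.5\,\kappa RH .
\end{equation}
There are absorbing states $\top$ and $\bot$, with rewards $R$ and $0$. For every other state $z$ and action $a$, we specify a successor $z_a$, a cost $C(z,a)\in[-R/2,R/2]$ and a sign $\phi(z,a)\in\{-1,0,1\}$. The reward is $R/2-C(z,a)$. Client $n$ moves to $z_a$, $\top$ and $\bot$ with respective probabilities
\[
1-\kappa,\qquad\kappa\,\frac{1+n\phi(z,a)}2,\qquad\kappa\,\frac{1-n\phi(z,a)}2 .
\]
Then $\kappa_{n,I}=\kappa$ whenever $\phi$ is not identically zero. The Bellman equation gives $V_n^\pi(z)=h(R/2+c)+W_n^\pi(z)$. Here $W_n^\pi$ is the value of $\pi$ in the deterministic MDP with successors $z_a$, discount factor $\alpha$ and reward $-C+cn\phi$. Let $\bar W^\pi=(W_1^\pi+W_{-1}^\pi)/2$. In an exact greedy step, client $n$ maximizes the \emph{score}
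\[
-C(z,a)+cn\phi(z,a)+\alpha W(z_a),
\]
where $W=\bar W^\pi$ in part (a) and $W=W_n^\pi$ in part (b).

The non-absorbing states are arranged in levels $0,\dots,J$, with $\alpha^{J-1}\le1/10$. At level $0$, all actions are identical, cost nothing, and have $z_a=z$. At each level $k\ge1$, the action \emph{move} leads to level $k-1$ at no cost. The other two actions remain at level $k$ and have average cost
\[
g_k=uh(1-\alpha^k),
\]
where $u>0$ is chosen below. Note that $g_0=0$ and $g_k-\alpha g_{k-1}=u$.

A policy \emph{holds} at a level if it plays the two other actions with probability $1/2$ each. For $j\in\{0,1\}$, let $\pi_{(j)}$ hold at the levels $k\ge1$ with $k\equiv j\pmod2$ and move at the other levels $k\ge1$. We will show that one round of FAPI maps each of these two policies to the other. We will also see that $\bar W$ equals $-hg_k$ at a holding level and $-\alpha hg_{k-1}$ at a moving level.

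The policy that always moves has $\bar W=0$. Thus, if $\mu$ is supported on level $J$ and FAPI starts from $\pi_{(0)}$, then \eqref{eq:const} gives, for every $t$,
\begin{equation}\label{eq:gap}
\eta(\pi^*)-\eta(\pi^t)\ge\alpha hg_{J-1}\ge0.9\,\alpha h^2u\ge\tfrac34H^2u .
\end{equation}

\paragraph{Part (a).}
Each level is a single state, and $u=c/2$. The sign is $0$ at level $0$ and for \emph{move}. The other two actions are $\mathit{stay}_i$ for $i=\pm1$, with sign $i$ and cost $g_k$. The costs are admissible because $g_k\le hc/2\le R/4$.

Under $\pi_{(j)}$, the Bellman equation gives $\bar W(k)=-hg_k$ at holding levels and at level $0$. Hence $\bar W(k)=-\alpha hg_{k-1}$ at moving levels. Client $n$ always prefers $\mathit{stay}_n$ to $\mathit{stay}_{-n}$.

At a moving level, the score of $\mathit{stay}_n$ exceeds that of \emph{move} by
\[
(-g_k+c-\alpha^2hg_{k-1})+\alpha hg_{k-1}=c-u>0 .
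\]
The two clients choose different staying actions, so the averaged policy holds.

At a holding level, $\mathit{stay}_n$ scores $c-hg_k$. Since $\bar W(k-1)\ge-hg_{k-1}$, the action \emph{move} scores at least $-\alpha hg_{k-1}$. It wins by at least $hu-c>0$, so both clients move.

The two policies therefore alternate, and \eqref{eq:gap} is at least $\frac38H^2c\ge R\kappa H^3/6$.

\paragraph{Part (b).}
Level $k$ consists of the four states $(k,x,y)$ with $x,y\in\{-1,1\}$, and $u=hc/4$. Every action at $(k,x,y)$ has sign $y$, also when $k=0$. For $k\ge1$ the actions are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Action & \emph{move} & \emph{keep} & \emph{flip}\\
\midrule
Successor & $(k-1,y,x)$ & $(k,x,y)$ & $(k,-x,y)$\\
Cost & $0$ & $g_k-2u$ & $g_k+2u$\\
\bottomrule
\end{tabular}
\end{center}
The costs are admissible because $(h+2)u\le\kappa RH^2(H+2)/8<R/2$. Under $\pi_{(j)}$, the Bellman equation is solved by
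\[
W_n(k,x,y)=\begin{cases}h(-g_k+cny)&\text{at holding levels and at level }0,\\ cny+\alpha h(-g_{k-1}+cnx)&\text{at moving levels.}\end{cases}
\]
Averaging over $n$ gives the stated values of $\bar W$. In both cases $W_n(k,x,y)\ge-hg_k-hc$. In the scores below we drop the term $cny$, which is common to all three actions.

At a moving level the scores are
\begin{align*}
\mathit{move}:&\quad\alpha h(-g_{k-1}+cnx),\\
\mathit{keep}:&\quad-g_k+2u+\alpha cny+\alpha^2h(-g_{k-1}+cnx),\\
\mathit{flip}:&\quad-g_k-2u+\alpha cny+\alpha^2h(-g_{k-1}-cnx).
\end{align*}
Consequently,
\[
\mathit{keep}-\mathit{move}=u+\alpha cn(y-x)\ge c(h/4-2)>0,\qquad\mathit{flip}-\mathit{keep}=-hc(1+2\alpha^2nx).
\]
As $2\alpha^2>1$, client $n=x$ chooses \emph{keep} and client $n=-x$ chooses \emph{flip}. The averaged policy holds at all four states of the level.

At a holding level, \emph{keep} beats \emph{flip} by $4u$ and scores $-hg_k+2u+\alpha hcny$. The action \emph{move} scores at least $-\alpha hg_{k-1}-\alpha hc$. Thus
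\[
\mathit{move}-\mathit{keep}\ge hu-2u-2hc=hc(h-10)/4>0,
\]
and both clients move.

Again the two policies alternate. By \eqref{eq:const}, the bound \eqref{eq:gap} is at least $\frac3{16}\cdot\frac{0.475}{1.05}R\kappa H^4\ge R\kappa H^4/12$. \qed

\paragraph{Example for Remark~\ref{rem:bias}.}
Use the same transition structure with a single non-absorbing state $z$ and $z_a=z$. Action $a_0$ has cost $0$ and sign $0$, and action $a_1$ has cost $c/2$ and sign $1$. Then $W_1^\pi=\pi(a_1|z)hc/2=-\bar W^\pi$. Always select client $1$, so that $b(p)=\kappa$, and let $\delta=0$. Theorem~\ref{thm:main}, applied to client $1$ alone, gives $\pi^t(a_1|z)\to1$. For the two-client objective, the error at $z$ therefore tends to at least $hc/2\ge RH^2b(p)/5$.

\section{Proofs of Proposition~\ref{prop:quota} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:quota}]
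An eligible client exists because $\sum_nc_n(j-1)=j-1<j$. By induction, $c_n(j)<jq_n+1$ for all $n$ and $j$. The numbers $c_n(j)-jq_n$ sum to zero, so their absolute values sum to at most $2N$. Take $j=TK$ and divide by $K$.
\end{proof}

We need the standard regret bound for exponential weights \citep{cbl}, together with a bound in the opposite direction; compare \citet{gofer}. We include the proof. Write $M=RH$ and $A=|\cA|$.

\begin{lemma}\label{lem:regret}
Let $g_1,g_2,\ldots\in[0,M]^{\cA}$, $G_t=\sum_{i\le t}g_i$, and $x_t(a)\propto\exp(\lambda_tG_{t-1}(a))$, where $\lambda_t=(2/M)\sqrt{\log A/t}$. Put $v=\frac1T\sum_{t\le T}\ip{x_t}{g_t}$ and $\rho=M\sqrt{\log A/T}$. Then
\[
\max_aG_T(a)/T\le v+\tfrac54\rho,\qquad\ip{x_{T+1}}{G_T}/T\ge v-\tfrac34\rho .
\]
\end{lemma}

\begin{proof}
Let $\Psi_t(G)=\lambda_t^{-1}\log\sum_ae^{\lambda_tG(a)}$. This is the maximum of $\ip xG+\lambda_t^{-1}\mathrm{Ent}(x)$ over probability vectors $x$, where the entropy satisfies $0\le\mathrm{Ent}(x)\le\log A$. The maximizer is proportional to $e^{\lambda_tG}$. Hence
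\begin{gather}
0\le\Psi_{t+1}(G)-\Psi_t(G)\le(\lambda_{t+1}^{-1}-\lambda_t^{-1})\log A,\label{eq:psi1}\\
\max_aG_T(a)\le\Psi_{T+1}(G_T)\le\ip{x_{T+1}}{G_T}+\lambda_{T+1}^{-1}\log A .\label{eq:psi2}
\end{gather}
By Jensen's inequality and Hoeffding's lemma,
\[
\ip{x_t}{g_t}\le\Psi_t(G_t)-\Psi_t(G_{t-1})\le\ip{x_t}{g_t}+\lambda_tM^2/8 .
\]
Summing over $t$, and using \eqref{eq:psi1} and $\Psi_1(0)=\lambda_1^{-1}\log A$, we get
\[
Tv\le\Psi_{T+1}(G_T)\le Tv+\lambda_{T+1}^{-1}\log A+\frac{M^2}8\sum_{t\le T}\lambda_t .
\]
Here $\lambda_{T+1}^{-1}\log A\le T\rho/\sqrt2\le\frac34T\rho$ and $\frac{M^2}8\sum_{t\le T}\lambda_t\le T\rho/2$. Combining with \eqref{eq:psi2} proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
Q^t=\sum_nw_n^tQ_n^t,\qquad V^t(s)=\ip{\pi^t(\cdot|s)}{Q^t(s,\cdot)},\qquad Z^t=Q^t-\cR-\gamma P_IV^t .
\]
Let $\hat Q,\hat V,\hat Z$ be their averages over $t=1,\dots,T$, and put $\iota=\log(2|\cS|A/\xi)\ge\log A$.

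\emph{Step 1: reduction to the average residual.}
By induction, $\theta^t=\lambda_t\sum_{i<t}Q^i$. Lemma~\ref{lem:regret} therefore applies at each state with $g_t=Q^t(s,\cdot)$ and $x_t=\pi^t(\cdot|s)$. Since $\cR+\gamma P_I\hat V=\hat Q-\hat Z$, it gives
\[
T_I\hat V\le\hat V+\tfrac54\rho+\Vert\hat Z\Vert,\qquad T_I^{\pi^{T+1}}\hat V\ge\hat V-\tfrac34\rho-\Vert\hat Z\Vert .
\]
Iterating these monotone operators yields $V_I^*\le\hat V+H(\frac54\rho+\Vert\hat Z\Vert)$ and $V_I^{\pi^{T+1}}\ge\hat V-H(\frac34\rho+\Vert\hat Z\Vert)$. Thus
\begin{equation}\label{eq:step1}
\norm{V_I^*-V_I^{\pi^{T+1}}}\le2H\rho+2H\Vert\hat Z\Vert .
\end{equation}

\emph{Step 2: sampling noise and evaluation bias.}
Each coordinate of $Z^t$ is $\cF_{t+1}$-measurable and lies in a fixed interval of length at most $2M$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\xi$,
\begin{equation}\label{eq:azuma}
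\Big\Vert\hat Z-\frac1T\sum_{t\le T}\E[Z^t\mid\cF_t]\Big\Vert\le M\sqrt{2\iota/T}.
\end{equation}
Given $\pi^t$ and $w^t$, the residual $Z^t$ is affine in the estimates. It equals $\sum_nw_n^tf_n^{\pi^t}$ when they are exact. Conditioning first on $(\cF_t,w^t)$ and using \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:cond}
\Big\Vert\E[Z^t\mid\cF_t]-\sum_n\bar w_n^tf_n^{\pi^t}\Big\Vert\le(1+\gamma)\delta\le2\delta .
\end{equation}

\emph{Step 3: the policies change slowly.}
We have
\[
\theta^{t+1}-\theta^t=\lambda_{t+1}Q^t-(\lambda_t-\lambda_{t+1})\sum_{i<t}Q^i .
\]
Since $0\le\lambda_t-\lambda_{t+1}\le\lambda_t/(t+1)$, this is a difference of two terms with entries in $[0,\lambda_tM]$. Hence $\norm{\theta^{t+1}-\theta^t}\le\lambda_tM$.

At a point where the softmax map has value $x$, its derivative in direction $d$ has $\ell_1$ norm $\sum_ax(a)|d(a)-\ip xd|$. This is at most the standard deviation of $d$ under $x$, and so at most $\norm d$. Therefore $\norm{\pi^{t+1}(\cdot|s)-\pi^t(\cdot|s)}_1\le2\sqrt{\log A/t}$.

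For any two policies, $V_n^{\pi'}-V_n^\pi=(\mathrm{Id}-\gamma P_n^{\pi'})^{-1}y$ with $y(s)=\ip{\pi'(\cdot|s)-\pi(\cdot|s)}{Q_n^\pi(s,\cdot)}$. By \eqref{eq:span},
\[
\norm{f_n^{\pi^{t+1}}-f_n^{\pi^t}}\le\kappa\norm{V_n^{\pi^{t+1}}-V_n^{\pi^t}}\le\kappa HM\sqrt{\log A/t}.
\]

\emph{Step 4: cancellation across rounds.}
Let $d^t=\sum_{i\le t}(\bar w^i-p)$, so that $\norm{d^t}_1\le D$. Summation by parts gives
\[
\sum_{t\le T}\sum_n(\bar w_n^t-p_n)f_n^{\pi^t}=\sum_nd_n^Tf_n^{\pi^T}+\sum_{t<T}\sum_nd_n^t\big(f_n^{\pi^t}-f_n^{\pi^{t+1}}\big).
\]
By Step 3 and $\norm{f_n^\pi}\le\kappa M/2$, the norm of this sum is at most
\[
D\kappa M\big(\tfrac12+2H\sqrt{T\log A}\big)\le3D\kappa HM\sqrt{T\log A}.
\]
Lemma~\ref{lem:eval} gives $\Vert\sum_np_nf_n^{\pi^t}\Vert\le\gamma M\beta(p)/2$ for every $t$. Together with \eqref{eq:azuma} and \eqref{eq:cond}, these estimates yield
\[
\Vert\hat Z\Vert\le\tfrac12\gamma M\beta(p)+2\delta+(\sqrt2+3D\kappa H)M\sqrt{\iota/T}.
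\]
Substitute this into \eqref{eq:step1}, apply \eqref{eq:transfer}, and use $\rho\le M\sqrt{\iota/T}$ and $2+2\sqrt2<5$. This proves the first claim. For \eqref{eq:main}, take $\xi=1/(2T^2)$, apply the Borel--Cantelli lemma, and use $\beta\le\gamma H\sigma^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following result of \citet{hastad}, which relies on a gadget of \citet{tssw}. For any constant $r>16/17$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, in every graph with nonnegative rational edge weights, a cut of weight at least $r$ times the maximum.

\paragraph{Construction.}
Take a loopless graph with edge weights $\mu(e)$ summing to one, and orient its edges arbitrarily. The states are the edges, the vertices, and two absorbing states $\top$ and $\bot$. The initial distribution is $\mu$. The reward is $R$ at $\top$ and $0$ elsewhere. Actions $a$ and clients $n$ both range over $\{-1,1\}$. Put $\chi=\kappa H\in(0,1]$.

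At an edge or a vertex, the process stays where it is with probability $\gamma$ and jumps otherwise. A jump from the edge $e=(u,v)$ leads to $u$ with probability $(1+\chi na)/2$, and to $v$ otherwise. A jump from a vertex leads to $\top$ with probability $(1+\chi na)/2$, and to $\bot$ otherwise. Thus $\kappa_{n,I}=(1-\gamma)\chi=\kappa$, and the instance has polynomial size.

\paragraph{Values.}
For a stationary policy $\pi$, let $x_e,y_v\in[-1,1]$ be its mean actions at the edge $e$ and the vertex $v$. The value of a non-absorbing state is $\omega$ times the expected value after a jump, where
\[
\omega=\frac{\gamma(1-\gamma)}{1-\gamma^2}=\frac\gamma{1+\gamma}.
\]
Hence $V_n^\pi(v)=\omega RH(1+\chi ny_v)/2$, and
\[
V_n^\pi(e)=\frac{\omega^2RH}4\Big[(1+\chi nx_e)(1+\chi ny_u)+(1-\chi nx_e)(1+\chi ny_v)\Big].
\]
Averaging over $n$ removes the terms that are linear in $n$ and leaves
\begin{equation}\label{eq:cut}
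\bar V^\pi(e)=\frac{\omega^2RH}2+B\,\frac{x_e(y_u-y_v)}2,\qquad B=\frac{\omega^2\chi^2RH}2\ge\frac{\gamma^2R\kappa^2H^3}8 .
\end{equation}
So $\eta(\pi)=\omega^2RH/2+B\,F(x,y)$, where $F(x,y)=\sum_{e=(u,v)}\mu(e)x_e(y_u-y_v)/2$.

The function $F$ is affine in each coordinate. We can therefore round the coordinates to $\pm1$ one at a time, in polynomial time, without decreasing $F$. At a point with coordinates $\pm1$, the value of $F$ is at most the weight of the cut defined by $y$, with equality for the best $x$. It follows that $\max F$ equals the maximum cut weight $F^*$, and that every policy yields a cut of weight at least $F(x,y)$.

\paragraph{Part (a).}
Take a triangle with equal weights, so that $F^*=2/3$. For any stationary policy, some edge has $x_e(y_u-y_v)/2\le2/3$. Another policy makes this expression equal to $1$ on that edge. By \eqref{eq:cut}, $\ell(\pi)\ge B/3\ge\gamma^2R\kappa^2H^3/24$.

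\paragraph{Part (b).}
A policy with the stated accuracy has $\eta(\pi^*)-\eta(\pi)\le B/36$. It yields a cut of weight at least $F^*-1/36$. Since $F^*\ge1/2$, this is at least $\frac{17}{18}F^*$. As $17/18>16/17$, finding such a policy in polynomial time implies $\mathrm P=\mathrm{NP}$. \qed

\begin{remark}
In this construction $V_I^\pi(e)=\omega^2RH/2$ for every policy, so by \eqref{eq:cut} the difference $\bar V^\pi(e)-V_I^\pi(e)$ takes both signs. The inequality $\bar V^\pi\ge V_I^\pi$, stated as Lemma 1 of \citet{jin} and quoted by \citet{xie}, thus fails in general. None of our proofs uses it.
\end{remark}

\end{document}
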